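# Lifting Bandit Assumptions to Online Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free regret in sparse bandits with many actions rests on assumptions about the contexts. Hao, Lattimore, Szepesvári and Wang showed that one such assumption stops working in a sparse linear Markov decision process (MDP). We show that every assumption on the context distribution keeps working, at its bandit rate, once it is imposed on each transition. Fix any feature map of dimension $d$ and any family of context distributions, and consider the $s$-sparse linear MDPs with horizon $H$ whose transition laws are mixtures from this family. Their minimax regret over $N$ episodes is at least a constant times that of the hardest $(s-1)$-sparse contextual bandit in the family. It is at most $\tilde O(H^{7/2}s\sqrt{\log d})\cdot(B+\sqrt N)$, where $B$ is the regret of the hardest $3s$-sparse one. The factor $s\sqrt{\log d}$ is optimal up to logarithms. For arbitrary assumptions on the dynamics, we show that unknown dynamics cost only a $\mathrm{poly}(s,H,\log(dN))$ factor over the hardest known mixture of admissible dynamics. Finally, the existence of an exploratory policy gives nearly dimension-free regret without any oracle, provided that it survives mixing.

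## 1 Introduction

Sparsity lets a statistician use a very large dictionary of features and pay only for the few that matter. A learner that chooses its own data is less fortunate. With many actions, the regret of a sparse linear bandit can stay linear until the number of rounds reaches the dimension $d$ (Lattimore and Szepesvári, 2020, §24.3). The bandit literature avoids this by assuming, for example, that contexts are diverse, or that some action rule has a well-conditioned covariance matrix. Each assumption comes with its own algorithm and its own rate.

Hao et al. (2021) asked when sparsity helps in online reinforcement learning (RL), and found that such assumptions do not carry over automatically. The existence of an exploratory policy gives $N^{2/3}$ regret in a bandit, yet permits linear regret in an MDP, because finding that policy requires the very data it would collect. They recovered the rate $N^{2/3}$ by handing the policy to the learner. They also noted that diversity assumptions are hard to transfer, since the states are not independent and identically distributed. This leaves the following question:

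> *Which bandit assumptions can be lifted to online sparse RL, and how much regret is lost in lifting them?*

**Contribution.** We give three results. None of the factors below depends on the number of states or actions.

- **Every assumption on contexts lifts.** For every feature map, every family of context distributions and every $N$, the minimax regret of sparse RL is sandwiched between those of two sparse contextual bandits (Theorems 1 and 2). The bandit learner is told its context distribution, while the RL learner is not told its transitions. The loss is a multiplicative factor, so any rate between $\sqrt N$ and $N$ is preserved.
- **The loss is $s\sqrt{\log d}$.** Our upper bound has this factor, up to $\mathrm{poly}(H,\log N)$, and it is necessary even with two actions (Theorem 1).
- **Assumptions that survive mixing have no chicken-and-egg problem.** For an arbitrary class of dynamics, the regret is controlled by the hardest *known* mixture of its members (Theorem 3). In the time-homogeneous setting of Hao et al., no oracle is needed if every mixture has an exploratory policy.

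The results are statistical. Our algorithm does not run in polynomial time.

### 1.1 Related work

With few actions, sparse linear MDPs can be learned from $\mathrm{poly}(s,H,|\mathcal A|,\log d)$ episodes (Jiang et al., 2017; Xie et al., 2023), and Golowich et al. (2024) achieve this in polynomial time. Other guarantees for sparse RL rest on a particular eigenvalue condition. It is imposed on a given policy by Hao et al. (2021), on the uniform policy by Kim et al. (2024), and on every policy by Zhu et al. (2023). Agarwal and Zhang (2022) bound the sample complexity with large action sets when the Bellman errors have a low-dimensional linear embedding at each state. We do not fix any such condition.

Sparse bandits with an exploratory distribution were studied by Hao et al. (2020) and Jang et al. (2022). Diverse contexts were studied by Bastani and Bayati (2020) and Ren and Zhou (2020), among others.

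The decision-estimation coefficient of Foster et al. (2021) applies to general model classes. Its model-based upper bounds pay for estimating the model, which here would involve the number of states. Its treatment of contextual bandits uses the worst single context, and Section 5 shows that this can be far harder than the context distribution. Mixtures of models also govern adversarial decision making (Foster et al., 2022). In our setting the environment is fixed.

We borrow several ideas. Designs with both low regret and good coverage go back to Agarwal et al. (2014), and Qin and Zhang (2026) develop them for general function classes, one context at a time. Our induction over phases follows Simchi-Levi and Xu (2022). The confidence sets are those of Jin et al. (2021), and using optimism to locate estimation errors resembles Chen et al. (2022). Lemma 5 adapts the pigeonhole argument of Russo and Van Roy (2013). The main new step learns a design for an unknown and changing state distribution, by combining multiplicative weights (Arora et al., 2012) with a minimax argument over the dynamics.

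## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\mu(W)=\sum_x\mu(x)W(x)$. The relation $\lesssim$ hides universal constants only. We write $\Pi_{[a,b]}$ for projection onto $[a,b]$.

### 2.1 Problem definition

**Episodic MDP.** The state space $\mathcal X$ and action space $\mathcal A$ are finite, and $\mathcal Z=\mathcal X\times\mathcal A$. At step $h\in[H]$ the learner sees $x_h$ and chooses $a_h$. Write $z_h=(x_h,a_h)$. It then receives a reward $Y_h\in[0,1]$ with mean $r_h(z_h)$ and moves to $x_{h+1}\sim P_h(\cdot|z_h)$. The pair $(Y_h,x_{h+1})$ depends on the past only through $z_h$.

The first state has law $\xi_0$. To treat all steps alike, fix any $z_0\in\mathcal Z$ and put $P_0(\cdot|z)=\xi_0$ for all $z$. We call $P=(P_0,\dots,P_H)$ the *dynamics* and each $P_h(\cdot|z)$ a *transition law*. Let $(P_hW)(z)=\sum_xP_h(x|z)W(x)$.

**Cumulative regret.** A policy is a distribution over deterministic maps from state-action histories to actions, so the policies form a simplex. Define
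$$\mathrm{Val}(\pi)=\mathbb E^\pi\sum_{h}r_h(z_h),\qquad \mathrm{Reg}(\pi)=\max_{\pi'}\mathrm{Val}(\pi')-\mathrm{Val}(\pi).$$
The regret $R_N$ is the expected sum of $\mathrm{Reg}$ over the $N$ policies played. The rewards and dynamics are unknown.

### 2.2 Sparse linear MDPs

The learner knows a feature map $\phi:\mathcal Z\to\mathbb R^d$ and a compact, convex, symmetric set $\Theta\subset\mathbb R^d$ on which $\|\phi^\top\theta\|_\infty\le1$. The set $\Theta$ records any norm bounds. If there are none, take all $\theta$ with $\|\phi^\top\theta\|_\infty\le1$ in a sufficiently large ball. We use this default in examples. Let
$$\mathcal F_k=\{\phi^\top\theta:\theta\in\Theta,\ \|\theta\|_0\le k\}.$$
This class is closed under multiplication by $[-1,1]$, and $\frac12(\mathcal F_j+\mathcal F_k)\subseteq\mathcal F_{j+k}$. A volume argument on each support shows that $\mathcal F_k$ contains a sup-norm $1/N$-net of size at most $(3dN)^k$.

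**Definition 1 (Sparse linear MDP).** An MDP is *$s$-sparse* if for each $h\in[H]$ there is a set $\mathcal K_h$ of at most $s$ coordinates with the following property. The function $r_h$, and each $P_hW$ with $\|W\|_\infty\le1$, equals $\phi^\top\theta$ for some $\theta\in\Theta$ supported on $\mathcal K_h$.

The model of Hao et al. (2021) is included, after its known reward is appended as one more feature. Taking $W$ constant shows that the constants in $[-1,1]$ belong to $\mathcal F_s$. Hence, for $0\le h\le H$, we have $P_hW\in\|W\|_\infty\mathcal F_s$, and the functions $P_hW$ span a space of dimension at most $s$. For $h\ge1$ we also have $r_h+P_hW\in(1+\|W\|_\infty)\mathcal F_s$.

### 2.3 Benchmarks with known dynamics

A *mixture* $\nu$ is a finitely supported distribution over dynamics. Under $\mathbb E^\pi_\nu$, a hidden $P\sim\nu$ is drawn and $\pi$ is run in it.

**Definition 2 (Benchmark regret).** Suppose the learner knows $\nu$, and each episode uses a fresh hidden draw from $\nu$. Rewards are independent Bernoulli variables with means $\frac12+\frac14f_h(z_h)$, for unknown $f_1,\dots,f_H\in\mathcal F_k$. Let
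$$\mathrm{Reg}_{\nu,f}(\pi)=\max_{\pi'}\mathbb E_\nu^{\pi'}\sum_hf_h(z_h)-\mathbb E_\nu^{\pi}\sum_hf_h(z_h).$$
Then $B_k(\nu)$ is the minimax expected sum of $\mathrm{Reg}_{\nu,f}$ over $N$ episodes.

With horizon one, only the law $\rho$ of the first state matters. We then write $B_k(\rho)$. It is the minimax regret of the $k$-sparse *contextual bandit with known context distribution* $\rho$. Any assumption on contexts defines a family $\mathcal D$ of such distributions.

## 3 Hardness of lifting

We first show what any lifting must lose.

**Theorem 1 (Minimax lower bounds).**

(a) Let $\mathcal D$ be any family of distributions on $\mathcal X$, and suppose that $\mathcal F_1$ contains the constant function $1$. For every algorithm, the worst-case regret over $s$-sparse MDPs with all transition laws in $\mathcal D$ is at least
$$\tfrac14\sup_{\rho\in\mathcal D}B_{s-1}(\rho).$$

(b) Let $k=2^\ell\ge8$, $m\ge100k^2$ and $N\ge k^2\log m$. Put $s=k+1$, $H=\ell+1$ and $d=k^2m+2k-1$. There is a feature map with two actions such that every algorithm has, on some $s$-sparse MDP,
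$$R_N\ge\tfrac1{64}(s-1)\sqrt{N\log d}.$$

In part (b), let $\mathcal D$ consist of all point masses. Every transition law is a mixture from $\mathcal D$. Each $\rho\in\mathcal D$ gives a two-armed bandit, so $B_{3s}(\rho)\lesssim\sqrt N$ (Audibert and Bubeck, 2009). Thus RL can be harder than its bandits by a factor of order $s\sqrt{\log d}$, at a horizon logarithmic in $s$.

*Proof.* For (a), let every transition law equal $\rho$. Let the first reward be Bernoulli with mean $\frac12+\frac14f$, where $f\in\mathcal F_{s-1}$, and let later rewards be zero. This MDP is $s$-sparse. A bandit learner can run any RL algorithm on it by simulating the later steps. We now prove (b).

**Step 1: Construct the instances.** Let $\mathcal A=\{0,1\}$. During the first $\ell$ steps the state records the earlier actions, so these actions select a leaf $j\in[k]$ of a binary tree. The state at step $H$ is $(j,i,\sigma)$, where $i\in[k]$ and $\sigma\in\{\pm1\}^m$ are uniform. All other transitions go to the root.

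The features are the constant $1$, the indicators of the $2k-2$ state-action pairs in the tree, and
$$\phi_{j,i,l}\big((j',i',\sigma),a\big)=a\,\sigma_l\,\mathbb 1\{j'=j,\ i'=i\},\qquad j,i\in[k],\ l\in[m].$$
The last group vanishes on the tree. Rewards are zero before step $H$. The final reward is Bernoulli, with mean $\frac12$ in the null instance. In instance $(j,l_1,\dots,l_k)$ its mean is $\frac12+\frac\gamma2\sum_i\phi_{j,i,l_i}$, where $\gamma=k\sqrt{\log m/(8N)}\le1$. All these instances are $(k+1)$-sparse. In instance $(j,l_1,\dots,l_k)$, each episode that avoids leaf $j$ costs $\gamma/4$.

**Step 2: Find a neglected leaf.** Let $T_j$ count the visits to leaf $j$, and let $n=\lfloor4N/k\rfloor\le N/2$. Under the null, some $j$ has $\mathbb ET_j\le N/k$, and hence $\mathbb P(T_j\le n)\ge3/4$. Fix this $j$.

Draw in advance the triples $(i,\sigma,y)$ for successive visits to $j$, where $y\in\{\pm1\}$ encodes the reward of action $1$. The event $\{T_j\le n\}$ is determined by the first $n$ triples and by independent randomness. The law of the latter is the same under the null and all instances with this $j$.

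**Step 3: Bound the divergence.** Under instance $(j,l_1,\dots,l_k)$, a triple has density $1+\gamma y\sigma_{l_i}$ relative to the null. Draw $l_1,\dots,l_k$ uniformly. Two independent draws agree in $Z\sim\mathrm{Bin}(k,1/m)$ positions. The $\chi^2$-divergence of the averaged law of $n$ triples from the null therefore satisfies
$$1+\chi^2=\mathbb E(1+\gamma^2Z/k)^n\le\big(1+e^{n\gamma^2/k}/m\big)^k\le e^{k/\sqrt m}\le e^{0.1}.$$
The total variation distance is below $1/4$, so some instance has $\mathbb P(T_j\le N/2)\ge1/2$. Its regret is at least $N\gamma/16$. Since $d\le m^2$, the claim follows. ∎

## 4 Probed fitted Q-iteration

Our algorithm takes a class $\mathcal P$ that contains the true dynamics, a target bandit regret $b\ge\sqrt N$, and a number $q\in\{1,s\}$. It runs in phases of doubling length. A phase consists of $n$ rounds of $H+1$ episodes each, and has three components.

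- **Leading.** One episode per round follows a *lead policy*, which seeks places where the estimation error may be large compared with the cost of getting there.
- **Probing.** For each $h$, one episode follows a *probe*. It collects cheap data about the states that lead policies reach at step $h$, possibly by visiting quite different states.
- **Fitting.** At the end of the phase, fitted Q-iteration updates the value estimates by which cost is measured.

**Parameters.** For sufficiently large universal constants $c_0$ and $c_1$, set
$$K=\frac{b^2}N,\quad\varepsilon_0=\frac bN,\quad J=5+\lceil\log_2N\rceil,\quad\kappa=1700JK,\quad M=4H^2,\quad L=c_0s\log(2dHN).$$
Let $\beta=M^2L$. The first phase has $n_1=\lceil s\kappa L\rceil$ rounds. A phase with $n$ rounds uses
$$\varepsilon=\sqrt{\frac{q\kappa L}n},\quad \eta=c_1HM\log^2(2N)\,s\sqrt{\frac{\kappa L}{qn}},\quad\alpha=6\eta,\quad\bar\varepsilon=\min\Big\{\frac12,\ \varepsilon+\frac\alpha{64M}\Big\}.$$

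**The reference.** A phase starts with estimates $Q_h\in(H-h+1)\mathcal F_s$ and $\bar r_h\in\mathcal F_s$. Let $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. Define the gaps $g_h=V_h-Q_h\in[0,2H]$ and their scaled versions $\tilde g_h=g_h/(64M)$. For a trajectory $\tau$, let $\tilde g(\tau)=\sum_h\tilde g_h(z_h)\le1/128$. For $u\in\mathcal F_{2s}$, let
$$e_{h,u}(x)=\max_a\big(|u(x,a)|-\tilde g_h(x,a)\big)\in[0,1].$$
This is the part of an error $u$ at state $x$ that the gaps do not absorb. Let $\mathcal P'$ consist of those $P\in\mathcal P$ for which every policy satisfies
$$\Big|\mathbb E_P^\pi\sum_h\big(Q_h(z_h)-\bar r_h(z_h)-V_{h+1}(x_{h+1})\big)\Big|\le\frac12\mathbb E^\pi_P\sum_hg_h(z_h)+\alpha.\tag{1}$$

**The data.** The probe for step $h$ is a policy. It adds its step-$h$ transition $(z',Y,x')$ to a dataset $\mathcal S_h$. If the rewards and transitions are known to be time-homogeneous, a probe may record any step, chosen at random together with the policy before the episode. In both cases the probes form a simplex.

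Over the samples in $\mathcal S_h$ before round $t$, let $\|f\|_{t,h}^2=\sum f(z')^2$. For a target $T$, which is a function of $(Y,x')$, let $\mathcal L_{t,h}(f,T)=\sum(f(z')-T)^2$.

**The lead policy.** Given $u_h\in2H\mathcal F_{2s}$ and $w_h\in2H(H-h)\mathcal F_s$ for all $h$, put $W_{H+1}=0$ and
$$W_h(x)=\max_a\,(u_h+w_h-g_h/16)(x,a).\tag{2}$$
Note that $|W_h|\le2H(H-h+1)$. Let $\hat\xi_t$ be the empirical law of the first states in this phase's earlier lead episodes, with $\hat\xi_1$ arbitrary. Choose $(u^t,w^t)$ to maximize $\hat\xi_t(W_1)$ subject to
$$\|u_h\|_{t,h}^2\le2\beta,\qquad\mathcal L_{t,h}(w_h,W_{h+1})\le\min_{f\in2H(H-h)\mathcal F_s}\mathcal L_{t,h}(f,W_{h+1})+\beta\qquad\text{for all }h.\tag{3}$$
The lead policy $\pi_t$ takes the maximizing actions in (2).

**The probes.** Fix $h$. Let $\mathcal U$ be the $1/N$-net of $\mathcal F_{2s}$, and write $\lambda_f=\frac1{16}\Pi_{[0,\varepsilon]}f$. Let $\tau$ be the lead trajectory, which supplies $z_{h-1}$ and $x_h$. Let $\tau'$ be the probe trajectory, which supplies $z'$. There is one *test* for each $(u,f)\in\mathcal U^2$, with scores
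$$\ell^+_{u,f}=\frac{\lambda_f(z_{h-1})\,e_{h,u}(x_h)}{16\kappa},\qquad\ell^-_{u,f}=\frac14\Big(\frac{\lambda_f(z_{h-1})^2}\kappa+u(z')^2+\frac{2L}n\Big).$$
One further test controls the cost, with $\ell_0^+=\tilde g(\tau')/64$ and $\ell_0^-=\tilde g(\tau)+\bar\varepsilon$. All scores lie in $[0,1]$. Let $S_{t,h,j}$ be the sum of $\ell_j^+-\ell_j^-$ over earlier rounds of the phase. The probe is
$$p_{t,h}\in\arg\min_p\ \sup_{P\in\mathcal P'}\ \sum_je^{S_{t,h,j}}\ \mathbb E_P^{\pi_t,p}\big[4\ell_j^+-\ell_j^-\big].\tag{4}$$
If $\mathcal P'$ is empty, the probe is arbitrary.

> **Algorithm 1: Probed FQI**
>
> Initialize $Q_h=\bar r_h=0$. For $n=n_1,2n_1,4n_1,\dots$, stopping after $N$ episodes:
>
> 1. Empty the datasets and reset the scores.
> 2. For $t=1,\dots,n$, compute $\pi_t$ and $p_{t,1},\dots,p_{t,H}$ from (3) and (4). Then run each for one episode.
> 3. Set $V_{H+1}'=0$. For $h=H,\dots,1$, let $Q'_h$ minimize $\mathcal L_{n+1,h}(\cdot,Y+V'_{h+1})$ over $(H-h+1)\mathcal F_s$, and set $V_h'=\max_aQ_h'(\cdot,a)$. Let $\bar r_h'$ minimize $\mathcal L_{n+1,h}(\cdot,Y)$ over $\mathcal F_s$.
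> 4. Replace $(Q,\bar r)$ by $(Q',\bar r')$.

We now state the guarantees, which are proved in Appendix A. Write
$$\Lambda=H^{7/2}\log^{5/2}(2N)\sqrt{\log(2dHN)}.$$

**Theorem 2 (Every assumption on contexts lifts).** Let $\mathcal D$ be any family of distributions on $\mathcal X$, and let $b=\sup_{\rho\in\mathcal D}B_{3s}(\rho)+\sqrt N$. Suppose the MDP is $s$-sparse.

(a) If every transition law lies in $\mathrm{conv}(\mathcal D)$, then Algorithm 1 with $q=s$ has $R_N\lesssim s\Lambda b$.

(b) If we assume only that the law of $x_h$ lies in $\mathrm{conv}(\mathcal D)$ for every policy and every $h\in[H]$, then Algorithm 1 with $q=1$ has $R_N\lesssim s^{3/2}\Lambda b$.

In each case $\mathcal P$ is the class of all dynamics that satisfy the hypothesis.

**Remark 1.** Suppose $1\in\mathcal F_1$. By Theorem 1(a), the minimax regret $R^*_N$ of the class in Theorem 2(a) satisfies
$$\sup_{\rho\in\mathcal D}B_{s-1}(\rho)\ \lesssim\ R_N^*\ \lesssim\ s\Lambda\Big(\sup_{\rho\in\mathcal D}B_{3s}(\rho)+\sqrt N\Big).$$
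This holds for every $N$, including $N\le d$. By Theorem 1(b), the factor $s\sqrt{\log d}$ is optimal up to $\mathrm{poly}(H,\log N)$.

In Theorem 2, every policy meets states that carry enough information. The next theorem also covers MDPs in which the learner must travel to obtain it.

**Theorem 3 (Assumptions that survive mixing lift).** Let $\mathcal P$ be any class of dynamics. Suppose the MDP is $s$-sparse with dynamics in $\mathcal P$, and let $\nu$ range over the mixtures of members of $\mathcal P$.

(a) With $q=1$ and $b=\sup_\nu B_{3s}(\nu)+\sqrt N$, Algorithm 1 has $R_N\lesssim s^{3/2}\Lambda b$.

(b) Suppose the MDP is time-homogeneous and $\|\phi(z)\|_\infty\le1$ for all $z$. Suppose that for every $\nu$ there *exists* a policy $\pi_\nu$ with
$$\mathbb E_\nu^{\pi_\nu}\Big[\frac1H\sum_h\big(\phi(z_h)^\top\theta\big)^2\Big]\ge C_{\min}\|\theta\|_2^2\quad\text{for all }2s\text{-sparse }\theta.\tag{5}$$
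With $q=s$ and $b=(s/C_{\min})^{1/3}N^{2/3}$, Algorithm 1 has $R_N\lesssim\Lambda s^{4/3}C_{\min}^{-1/3}N^{2/3}$.

**Remark 2.** If one given policy is exploratory for all of $\mathcal P$, it is exploratory for every mixture. So the oracle assumption of Hao et al. (2021) is one way to obtain (5).

Requiring (5) only for individual members of $\mathcal P$ is not enough, as a small variant of their construction shows. Take states $\{0,1\}$, initial state $0$, horizon $H\ge2$, and actions $(\sigma,j)\in\{\pm1\}^m\times[m]$. The features are $(2e_j-\mathbf 1,1)$ at state $0$ and $(\sigma,1)$ at state $1$. In instance $k\in[m]$, both the reward and the probability of moving to state $1$ equal $(1+\phi_k)/2$. Playing $j=k$ with uniform $\sigma$ gives (5) with $C_{\min}=1/4$. Yet the learner stays at state $0$ with zero reward until it tries $j=k$. Hence some instance has regret at least $HN/2$ when $HN\le m/2$. Under the uniform mixture of these instances, no policy reaches state $1$ with probability above $H/m$.

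The proofs use the benchmark only through the following property.

**Definition 3 (Regularity).** A mixture $\nu$ is *$b$-regular* if for every $f\in\mathcal F_s^H$ there is a policy $p$ with $\mathrm{Reg}_{\nu,f}(p)\le2\varepsilon_0$ such that
$$\mathbb E_\nu^\pi u(z_h)\le10\varepsilon_0+20\sqrt{K\,\mathbb E^p_\nu u(z_h)^2}\tag{6}$$
for all $h$, all $u\in\mathcal F_{2s}$ and all $\pi$ with $\mathrm{Reg}_{\nu,f}(\pi)\le\varepsilon_0$. For a context distribution, use the same definition with horizon one.

**Lemma 1.** If $b\ge B_{3s}(\nu)+\sqrt N$, then $\nu$ is $b$-regular.

Theorems 2 and 3(a) remain valid for any $b\ge\sqrt N$ such that the distributions or mixtures in question are $b$-regular. In Theorem 2 one may therefore take $\mathcal D$ to be all $b$-regular distributions. The learner then needs the number $b$, but not the assumption behind it.

## 5 Comparison with contextual bandits

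Suppose $\|\phi(z)\|_\infty\le1$ and $0<C\le1$. Let $I(\rho)$ be the set of coordinates that do not vanish identically on $\mathrm{supp}(\rho)\times\mathcal A$. Call an action rule $p$ *exciting* for $\rho$ if
$$\mathbb E_\rho^p(\phi^\top\theta)^2\ge C\|\theta_{I(\rho)}\|_2^2\quad\text{for all }2s\text{-sparse }\theta.$$

**Corollary 1.** If every transition law of an $s$-sparse MDP is a mixture of distributions $\rho$ from one row below, then Algorithm 1 has the stated regret, up to a universal constant.

| Assumption on $\rho$ | $R_N$ |
|---|---|
| Point mass at a state with at most $A$ distinct feature vectors | $\Lambda s\sqrt{AN}$ |
| Every $f\in\mathcal F_s$ has an exciting greedy rule | $\Lambda s^{3/2}\sqrt{N/C}$ |
| Some exciting rule exists | $\Lambda s^{4/3}C^{-1/3}N^{2/3}$ |

If several rows are used, the largest of their bounds holds.

*Proof.* The first row follows from the $O(\sqrt{AN})$ bound of Audibert and Bubeck (2009). An exciting rule $p$ gives $u^2\le(2s/C)\,\mathbb E^p_\rho u^2$ on $\mathrm{supp}(\rho)\times\mathcal A$ for all $u\in\mathcal F_{2s}$. In the second row, the greedy rule therefore verifies Definition 3 with $b=\sqrt{sN/C}$.

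In the third row, take $b=(s/C)^{1/3}N^{2/3}$, so that $K\varepsilon_0=s/C$. If $\varepsilon_0\ge1$, Definition 3 is trivial. Otherwise, use the exciting rule with probability $\varepsilon_0$ and a greedy rule with the remaining probability. This has regret at most $2\varepsilon_0$ and satisfies (6). Each argument also works for any larger $b$. ∎

Different transitions may excite different coordinates. In that case no exploratory policy need exist, and the learner still has to discover which parts of the state space it can reach.

It matters that the benchmark is a distribution rather than a single state. Let $\mathcal X=\{\pm1\}^m$, $\mathcal A=[m]$ and $\phi(x,a)=(1,(x+e_a)/2)$. At any fixed $x$, at least $m/2$ coordinates $x_k$ agree. The corresponding reward functions $(x_k+\mathbb 1\{a=k\})/2$ differ only in which action is good. So *every* single-state bandit has regret $\Omega(\min\{N,m\})$.

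Under the uniform distribution, on the other hand, each constant action has covariance at least $I/6$, and greedy rules can be taken constant. The second row thus applies, with $C=1/12$, to every $\rho$ that dominates half the uniform distribution.

Finally, Theorem 2 with $H=1$ bounds the cost of not knowing the context distribution in a sparse contextual bandit. This quantifies a remark in Section 5 of Hao et al. (2021).

## 6 Discussion

Under an assumption on each transition, sparsity helps in RL to the same extent as in contextual bandits, up to an optimal factor $s\sqrt{\log d}$, a $\mathrm{poly}(H,\log N)$ factor, and a constant change in the sparsity level. The obstruction found by Hao et al. (2021) arises only for assumptions that mixing destroys.

Several questions remain. We have not optimized the power of $H$ or the factor $s^{3/2}$, and we do not know whether $3s$ can be replaced by $s$. Theorem 3 gives a sufficient condition, and we do not claim that it is sharp for every class $\mathcal P$. It would also be valuable to know which families $\mathcal D$ admit an efficient implementation.

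## Appendix A. Proof of Theorems 2 and 3

The four statements differ only in the proof of the next lemma, given in Appendix B.2.

**Lemma 2 (Existence of probes).** Assume the hypotheses of any part of Theorem 2 or 3, and consider a phase with $n\le N$. For every mixture $\nu$ over $\mathcal P'$, every policy $\pi$ and every $h$, there is a probe $p$ such that
$$\mathbb E^p_\nu\tilde g(\tau')\le16\big(\mathbb E_\nu^\pi\tilde g(\tau)+\bar\varepsilon\big)\tag{7}$$
and, for all $u\in\mathcal F_{2s}$ and $\lambda:\mathcal Z\to[0,\varepsilon]$,
$$\mathbb E_\nu^\pi\big[\lambda(z_{h-1})e_{h,u}(x_h)\big]\le\mathbb E_\nu^\pi\lambda(z_{h-1})^2+\kappa\Big(\mathbb E_\nu^pu(z')^2+\frac{2L}n\Big).\tag{8}$$

If $(H+1)n_1>N$, then $R_N\le HN\le H\sqrt{(H+1)n_1N}$, which is within the claimed bounds. So assume otherwise. Every phase that starts then has $n\le2N/(H+1)\le N$, and hence $\varepsilon_0\le\varepsilon\le1$. We analyze the last phase as if it were completed, which can only increase the regret.

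Let $G(\pi)=\mathbb E^\pi\sum_hg_h(z_h)$ under the true dynamics $P$. We show by induction that, with high probability, each phase starts with
$$P\in\mathcal P'\qquad\text{and}\qquad|G(\pi)-\mathrm{Reg}(\pi)|\le\tfrac12\mathrm{Reg}(\pi)+\alpha\ \text{ for all }\pi.\tag{9}$$
This holds in the first phase, where the reference is zero and $\alpha\ge H$. Now condition on the start of a phase in which (9) holds.

Write $z_h^t=(x_h^t,a_h^t)$ for the lead trajectory in round $t$. Let $W^t$ be given by (2) for $(u^t,w^t)$, and let $v_h^t=w_h^t-P_hW_{h+1}^t$. Both $u_h^t/M$ and $v_h^t/M$ belong to $\mathcal F_{2s}$.

**Step 1: The good event.** For large $c_0$, the following four statements hold for all $h$ and $t$, with probability at least $1-N^{-2}$.

*(E1)* Let the target $T$ be either $W_{h+1}(x')$ with $W_{h+1}$ of the form (2), or $Y+\max_aQ(x',a)$ with $Q\in(H-h)\mathcal F_s$. Let $y(z)=\mathbb E[T|z'=z]$. Then, for all $f\in M\mathcal F_s$,
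$$\mathcal L_{t,h}(f,T)-\mathcal L_{t,h}(y,T)\ge\tfrac12\|f-y\|_{t,h}^2-\beta.$$

Indeed, the left side equals $\|f-y\|_{t,h}^2-2\sum(T-y)(f-y)$. The noise $T-y$ is conditionally $M$-subgaussian. For fixed $(f,T)$, Ville's inequality gives
$$\sum(T-y)(f-y)\le\tfrac14\|f-y\|_{t,h}^2+2M^2\log(1/\delta)$$
for all $t$, with probability $1-\delta$. Take a union bound over $M/N$-nets for $f$ and $T$, whose log-sizes are $O(s\log(2dN))$. Passing from the nets to all pairs costs $O(M^2)$.

*(E2)* $|\hat\xi_t(W_1)-\xi_0(W_1)|\le M\sqrt{L/t}$ for all $W_1$ of the form (2). This follows from Hoeffding's inequality and the same nets.

*(E3)* $S_{t,h,j}\le L$ for every test $j$.

To see this, note that (7) and (8) say that $\mathbb E_\nu[4\ell_j^+-\ell_j^-]\le0$ for every $j$. The objective in (4), averaged over $P\sim\nu$, is bilinear in $(p,\nu)$, and $p$ ranges over a simplex. By Lemma 2 and the minimax theorem, the value of (4) is at most zero. In particular, the objective at $p_{t,h}$ is nonpositive for the true dynamics.

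For $a,a'\in[0,1]$ we have $e^{a-a'}\le(1+2a)(1-a'/2)\le1+\frac12(4a-a')$. Hence $\sum_je^{S_{t,h,j}}$ is a nonnegative supermartingale. It starts at $|\mathcal U|^2+1$, and Ville's inequality gives (E3).

*(E4)* The conclusions of Lemma 4 hold, with $L$ in place of $\log(1/\delta)$, for these sequences:

- $\lambda_f(z^t_{h-1})e_{h,u}(x_h^t)$ for $u,f\in\mathcal U$, conditioning on earlier rounds and on $z_{h-1}^t$;
- $(P_{h-1}e_{h,u})(z^t_{h-1})$ with $u=u_h^t/M$, and with $u=v_h^t/M$, conditioning on earlier rounds;
- the costs $\tilde g$ of the lead trajectory and of each probe trajectory, conditioning on earlier rounds.

We work on this event for the rest of the phase.

**Step 2: The probes control errors along past lead trajectories.** For $u,f\in\mathcal U$, (E3) reads
$$\sum_{i<t}\lambda_f(z^i_{h-1})e_{h,u}(x_h^i)\le4\sum_{i<t}\lambda_f(z_{h-1}^i)^2+4\kappa\|u\|_{t,h}^2+24\kappa L.$$
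Together with (E4), this gives
$$\sum_{i<t}\big(\lambda_f\cdot P_{h-1}e_{h,u}-8\lambda_f^2\big)(z^i_{h-1})\le8\kappa\|u\|_{t,h}^2+50\kappa L.$$
Moving $u$ and $f$ by $1/N$ changes each side by $O(\kappa)$. The inequality therefore extends to all $u,f\in\mathcal F_{2s}$, with a larger constant in the last term.

Take $f=y:=P_{h-1}e_{h,u}$, which lies in $\mathcal F_s$ and is nonnegative. Since $\lambda_y\le y/16$, we have $\lambda_yy-8\lambda_y^2\ge\min\{y^2,\varepsilon y\}/32$. Thus, for every $u\in\mathcal F_{2s}$,
$$\sum_{i<t}\min\{y^2,\varepsilon y\}(z_{h-1}^i)\lesssim\kappa\big(\|u\|^2_{t,h}+L\big).\tag{10}$$

By (3) and (E1), both $u_h^t/M$ and $v_h^t/M$ have squared norm at most $4L$ on the data before round $t$. Let $\tilde u_t$ denote either of these two sequences. The functions $y_t=P_{h-1}e_{h,\tilde u_t}$ span a space of dimension at most $s$. By (10), Lemma 5 applies to them with $\Gamma\lesssim\kappa L$. Using (E4) again, and $q\le s$, we obtain
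$$\sum_{t=1}^n\mathbb E^{\pi_t}e_{h,\tilde u_t}(x_h)\lesssim\log^2(2N)\Big(\sqrt{ns\kappa L}+\frac{s\kappa L}\varepsilon\Big)\lesssim\log^2(2N)\,s\sqrt{\frac{n\kappa L}q}.\tag{11}$$

**Step 3: Optimism extends this to every policy.** Call $u=(u_h)_h$ *small* if $u_h\in2H\mathcal F_{2s}$ and $\|u_h\|_{n+1,h}^2\le2\beta$ for all $h$. For small $u$, define $w_h=P_hW_{h+1}$ backwards through (2). By (E1), the pair $(u,w)$ is feasible in every round. By dynamic programming, its value $\xi_0(W_1)$ equals
$$U(u):=\max_\pi\Big(\mathbb E^\pi\sum_hu_h(z_h)-\frac{G(\pi)}{16}\Big).$$
So (E2) and the choice of $(u^t,w^t)$ give $U(u)\le\xi_0(W_1^t)+2M\sqrt{L/t}$.

For $f\in M\mathcal F_{2s}$, the definition of $e$ gives $|f(x,a)|\le Me_{h,f/M}(x)+g_h(x,a)/64$. Telescoping (2) along $\pi_t$ then yields
$$\xi_0(W_1^t)=\mathbb E^{\pi_t}\sum_h\Big(u_h^t+v_h^t-\frac{g_h}{16}\Big)(z_h)\le M\sum_h\mathbb E^{\pi_t}\big[e_{h,u_h^t/M}+e_{h,v_h^t/M}\big](x_h)-\frac{G(\pi_t)}{32}.$$
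Sum over $t$ and apply (11). For large $c_1$, every small $u$ satisfies
$$nU(u)+\frac1{32}\sum_tG(\pi_t)\le n\eta.$$
We have $U(0)=0$, and $-u$ is small whenever $u$ is. Therefore
$$\sum_tG(\pi_t)\le32n\eta,\qquad\Big|\mathbb E^\pi\sum_hu_h(z_h)\Big|\le\frac{G(\pi)}{16}+\eta\quad\text{for all }\pi\text{ and all small }u.\tag{12}$$

**Step 4: The next reference satisfies (9).** By (E1), both $(Q'_h-r_h-P_hV'_{h+1})_h$ and $(\bar r_h'-r_h)_h$ are small. Let $D(\pi)$ and $D'(\pi)$ be their expected sums under $\pi$. By (9) and (12),
$$|D(\pi)|,\ |D'(\pi)|\le\tfrac3{32}\mathrm{Reg}(\pi)+\zeta,\qquad\text{where }\zeta=\frac\alpha{16}+\eta=\frac{11\eta}8.$$
Let $G'$ be the cost defined by the new gaps. Telescoping gives
$$G'(\pi)-\mathrm{Reg}(\pi)=c-D(\pi),\qquad\text{where }c=\xi_0(V'_1)-\max_{\pi'}\mathrm{Val}(\pi').$$
At an optimal policy this shows $c\ge-\zeta$. At the policy greedy for $Q'$, where $G'=0$, it shows $c\le\zeta$. Hence
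$$|G'(\pi)-\mathrm{Reg}(\pi)|\le\tfrac3{32}\mathrm{Reg}(\pi)+2\zeta.$$
In particular, $\mathrm{Reg}\le\frac{32}{29}(G'+2\zeta)$. The left side of (1) for the new reference is therefore
$$|D-D'|\le\tfrac3{16}\mathrm{Reg}+2\zeta\le\tfrac12G'+3\zeta.$$
The next value of $\alpha$ is $6\eta/\sqrt2$, which exceeds $3\zeta=33\eta/8$. This proves (9) for the next phase.

**Step 5: Summing the regret.** Apply (E3) to the cost test, and then (E4) and (12). For each $h$,
$$\sum_tG(p_{t,h})\lesssim\sum_tG(\pi_t)+M(n\bar\varepsilon+L)\lesssim n\eta.$$
By (9), $\mathrm{Reg}\le2G+2\alpha$, so the regret of the phase is $O(Hn\eta)$. This quantity is proportional to $\sqrt n$, and $n$ doubles up to at most $2N/H$. Some good event fails with probability at most $1/N$, which contributes at most $H$. Altogether,
$$R_N\lesssim H^{7/2}\log^2(2N)\,s\sqrt{\frac{\kappa LN}q}\lesssim\frac{s^{3/2}}{\sqrt q}\,\Lambda b.$$
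Substituting $q$ and $b$ proves all four statements. ∎

## Appendix B. Additional proofs

### B.1 Proof of Lemma 1

Take a benchmark algorithm with worst-case regret at most $b$ at sparsity $3s$. Let $\hat p$ be the average of the $N$ policies it plays. Fix $f\in\mathcal F_s^H$, and let $\mathbb P_0$ be the law of the interaction on instance $f/2$. Put $p=\mathbb E_0\hat p$. Then $\mathrm{Reg}_{\nu,f}(p)\le2\varepsilon_0$.

Fix $h,u,\pi$ as in Definition 3. We may assume $\mathbb E_\nu^\pi u(z_h)>10\varepsilon_0$. Rescale $u$ to $v\in\mathcal F_{2s}$ with $\mathbb E^\pi_\nu v(z_h)=10\varepsilon_0$. Let $f'$ agree with $f/2$, except that $f_h'=(f_h+v)/2\in\mathcal F_{3s}$. Let $\mathbb P_1$ be the law of the interaction on $f'$. Comparing $\hat p$ with $\pi$ gives
$$\mathrm{Reg}_{\nu,f'}(\hat p)\ge\tfrac12\big(9\varepsilon_0-\mathbb E_\nu^{\hat p}v(z_h)\big).$$
The left side is nonnegative and has $\mathbb P_1$-mean at most $\varepsilon_0$. By Markov's inequality, it is at most $4\varepsilon_0$ with probability at least $3/4$. Hence the event $E=\{\mathbb E_\nu^{\hat p}v(z_h)^2\ge\varepsilon_0^2\}$ has $\mathbb P_1(E)\ge3/4$.

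Suppose that $\mathbb E^p_\nu v(z_h)^2\le1/(4N)$. Markov's inequality gives $\mathbb P_0(E)\le1/(4N\varepsilon_0^2)=1/(4K)\le1/4$. The two instances differ only in Bernoulli means that lie in $[1/4,3/4]$ and are $|v|/8$ apart. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac N{12}\mathbb E_\nu^pv(z_h)^2\le\frac1{48}.$$
Pinsker's inequality now contradicts $\mathbb P_1(E)-\mathbb P_0(E)\ge1/2$.

So $\mathbb E_\nu^pv(z_h)^2>1/(4N)$, which means that $\mathbb E^\pi_\nu v(z_h)=10\varepsilon_0\le20\sqrt{K\mathbb E_\nu^pv(z_h)^2}$. Scaling back to $u$ proves (6). ∎

### B.2 Proof of Lemma 2

We first combine the designs of Definition 3 across scales.

**Lemma 3.** Let $\nu$ be $b$-regular. Fix $f\in\mathcal F_s^H$, a step $h$, a distribution $\mu$ on $\mathcal X$, and numbers $\omega\ge0$ and $\varepsilon\ge\varepsilon_0$. Let $g:\mathcal Z\to[0,2]$ satisfy $\min_ag(x,a)=0$ for all $x$, and put $e_u=\max_a(|u|-g)$.

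Suppose that for each map $\varrho:\mathcal X\to\mathcal A$ there is a policy $\pi_\varrho$ under which $x_h\sim\mu$ and $a_h=\varrho(x_h)$, with
$$\mathrm{Reg}_{\nu,f}(\pi_\varrho)\le\omega+2\,\mathbb E_{x\sim\mu}\,g(x,\varrho(x)).$$
Then there is a policy $p$ with $\mathrm{Reg}_{\nu,f}(p)\le3\omega+2\varepsilon$ such that, for all $u\in\mathcal F_{2s}$ and all numbers $\lambda\in[0,\varepsilon]$,
$$\lambda\,\mu(e_u)\le\lambda^2+\kappa\big(\mathbb E^p_\nu u(z_h)^2+1/N\big).\tag{13}$$

*Proof.* For $0\le j<J$, let $\Delta_j=2^j(\omega+\varepsilon)$. Apply Definition 3 to $(\varepsilon_0/\Delta_j)f$. This gives $p_j$ with $\mathrm{Reg}_{\nu,f}(p_j)\le2\Delta_j$ such that (6) holds whenever $\mathrm{Reg}_{\nu,f}(\pi)\le\Delta_j$.

Let $\varrho_0$ choose actions with $g=0$. Define $p$ by giving weight $2^{-j}/J$ to each $p_j$ and the remaining weight, which is at least $1/J$, to $\pi_{\varrho_0}$. Its regret is at most $3\omega+2\varepsilon$.

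Fix $u$, and let $\sigma^2=\mathbb E_\nu^pu(z_h)^2$ and $m_u=\max_a(u-g)$. Let $\varrho$ attain this maximum, and put $c=\mathbb E_\mu g(x,\varrho(x))$. Take the least $j\ge0$ with $2^j\ge2c/\varepsilon$. We have $j<J$ because $\varepsilon\ge N^{-1/2}$. Also $\mathrm{Reg}_{\nu,f}(\pi_\varrho)\le\Delta_j$ and $2^{j/2}\le1+2\sqrt{c/\varepsilon}$. So (6) gives
$$\mu(m_u)\le10\varepsilon_0+20\sqrt{JK}\,\sigma\big(1+2\sqrt{c/\varepsilon}\big)-c\le10\varepsilon_0+20\sqrt{JK}\,\sigma+\frac{400JK\sigma^2}\varepsilon.$$
The same bound holds for $m_{-u}$.

Both $m_u(x)$ and $m_{-u}(x)$ are at least $-|u(x,\varrho_0(x))|$, and their maximum is $e_u(x)$. Hence $e_u(x)\le m_u(x)+m_{-u}(x)+|u(x,\varrho_0(x))|$. The last term has $\mu$-mean at most $\sqrt J\sigma$. Therefore
$$\lambda\mu(e_u)\le20\lambda\varepsilon_0+41\lambda\sqrt{JK}\,\sigma+800JK\sigma^2\le\lambda^2+200\varepsilon_0^2+1641JK\sigma^2.$$
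Since $\varepsilon_0^2=K/N$, this proves (13). ∎

We now prove Lemma 2. Inequality (7) is automatic when $\bar\varepsilon=1/2$. So it is enough to prove it with $\varepsilon+\tilde\alpha$ in place of $\bar\varepsilon$, where $\tilde\alpha=\alpha/(64M)$. Write $\tilde G(\pi)=\mathbb E^\pi_\nu\tilde g(\tau)$. Below, "greedy" means greedy for $Q$, which has zero cost.

**Theorem 2(a).** Let $\rho\in\mathcal D$, which is $b$-regular by Lemma 1. Apply Lemma 3 with horizon one, $\mu=\rho$, $f=Q_h/(64M)$, $g=\tilde g_h$ and $\omega=0$. It gives an action rule that satisfies (13) and has expected $\tilde g_h$ at most $2\varepsilon$.

Both conclusions are linear in the joint law of state and action. They extend to $\rho\in\mathrm{conv}(\mathcal D)$ by mixing the joint laws and conditioning on the state.

Under $\mathbb E_\nu^\pi$, the law of $x_h$ given $z_{h-1}$ is a mixture of transition laws, so it lies in $\mathrm{conv}(\mathcal D)$. Let $p$ follow $\pi$ before step $h$, use the rule for this conditional law at step $h$, and act greedily afterwards. Then $\tilde G(p)\le\tilde G(\pi)+2\varepsilon$. Applying (13) given $z_{h-1}$, with the number $\lambda(z_{h-1})$, and averaging gives (8).

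**Theorem 2(b).** Use the same probe with the rule for the unconditional law $\mu$ of $x_h$. The left side of (8) is at most $\varepsilon\mu(e_{h,u})$. Apply (13) with $\lambda=\varepsilon$. Since $q=1$, we have $\varepsilon^2=\kappa L/n$, and (8) follows.

**Theorem 3(a).** The sum in (1) telescopes to $V_1(x_1)-\sum_hg_h(z_h)-\sum_h\bar r_h(z_h)$, and (1) is preserved by mixing. Put $f=\bar r/(64M)$ and $v=\mathbb E_\nu V_1(x_1)/(64M)$. Every policy $\pi'$ then satisfies
$$v-\tfrac32\tilde G(\pi')-\tilde\alpha\ \le\ \mathbb E_\nu^{\pi'}\sum_hf_h(z_h)\ \le\ v-\tfrac12\tilde G(\pi')+\tilde\alpha.$$
The greedy policy has $\tilde G=0$, so the optimal value for $f$ is within $\tilde\alpha$ of $v$. Thus
$$\tfrac12\tilde G(\pi')-2\tilde\alpha\le\mathrm{Reg}_{\nu,f}(\pi')\le\tfrac32\tilde G(\pi')+2\tilde\alpha.\tag{14}$$

Let $\mu$ be the law of $x_h$ under $\mathbb E^\pi_\nu$. Let $\pi_\varrho$ follow $\pi$ before step $h$, use $\varrho$ at step $h$, and act greedily afterwards. By Lemma 1 and (14), Lemma 3 applies with $g=\tilde g_h$ and $\omega=2(\tilde G(\pi)+\tilde\alpha)$. For the resulting policy $p$, (14) gives
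$$\tilde G(p)\le2(3\omega+2\varepsilon)+4\tilde\alpha\le16\big(\tilde G(\pi)+\tilde\alpha+\varepsilon\big).$$
This proves (7). Inequality (8) follows from (13) as in the previous case.

**Theorem 3(b).** With probability $\varepsilon$, the probe runs $\pi_\nu$ and records a uniformly random step. Otherwise it acts greedily and records step $h$. Its cost is at most $\varepsilon$, which gives (7).

Let $u=\phi^\top\theta$ with $\theta$ being $2s$-sparse. By (5) and the identity $K\varepsilon_0=s/C_{\min}$,
$$\|u\|_\infty^2\le2s\|\theta\|_2^2\le\frac{2s}{\varepsilon C_{\min}}\mathbb E^p_\nu u(z')^2\le2K\,\mathbb E_\nu^pu(z')^2.$$
Now (8) follows from $\lambda e_{h,u}\le\lambda^2+\|u\|_\infty^2/4$. ∎

## Appendix C. Supporting lemmas

**Lemma 4 (Multiplicative concentration).** Let $X_i\in[0,1]$ be an adapted sequence with conditional means $m_i$. With probability at least $1-2\delta$, for all $t$,
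$$\sum_{i\le t}X_i\le2\sum_{i\le t}m_i+\log\frac1\delta,\qquad\sum_{i\le t}m_i\le2\sum_{i\le t}X_i+2\log\frac1\delta.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_i-2m_i)$ and $\exp\sum(m_i/2-X_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 5 (Pigeonhole in low rank).** Let $y_1,\dots,y_n:\mathcal Z\to[0,1]$ span a space of dimension at most $s$. Let $z_1,\dots,z_n\in\mathcal Z$, $\varepsilon>0$ and $\Gamma\ge1$. Suppose that
$$\sum_{i<t}\min\{y_t(z_i)^2,\varepsilon y_t(z_i)\}\le\Gamma\quad\text{for all }t.$$
With $D=3s\log(1+n^2s^2)$,
$$\sum_ty_t(z_t)\le2\sqrt{nD\Gamma}+D\Big(1+\frac{\Gamma\log n}\varepsilon\Big).$$

*Proof.* Among the $y_t$, choose a basis of their span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, $y_t(z_i)=\langle c_t,\psi_i\rangle$ for vectors of dimension at most $s$ with entries in $[-1,1]$.

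Fix $\tau\in[n^{-1/2},1]$. Process the indices $t$ with $y_t(z_t)>\tau$ in order. Put each into the first bin $I$, possibly empty, with $\sum_{i\in I}y_t(z_i)^2\le\tau^2$.

The function $x\mapsto\min\{x,\varepsilon\sqrt x\}$ is increasing and subadditive. So each bin that $t$ skips contributes at least $\min\{\tau^2,\varepsilon\tau\}$ to the sum in the hypothesis. At most $1+\Gamma/\tau^2+\Gamma/(\varepsilon\tau)$ bins are therefore used.

For a bin $I$, let $A=(\tau^2/s)\mathrm{Id}+\sum_{i\in I}\psi_i\psi_i^\top$. Just before $t$ enters the bin, $\|c_t\|_A^2\le2\tau^2$ and $\langle c_t,\psi_t\rangle>\tau$. Hence $\|\psi_t\|^2_{A^{-1}}\ge1/2$, and the insertion multiplies $\det A$ by at least $3/2$. The total growth of $\det A$ is at most $(1+n^2s^2)^s$, so each bin holds at most $D$ indices. Consequently,
$$\#\{t:y_t(z_t)>\tau\}\le D\Big(1+\frac\Gamma{\tau^2}+\frac\Gamma{\varepsilon\tau}\Big).$$
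Let $\tau_0=\sqrt{D\Gamma/n}$. If $\tau_0\ge1$, the lemma is trivial. Otherwise, integrate this bound over $[\tau_0,1]$ and bound the count by $n$ on $[0,\tau_0]$. ∎
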